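# Characterizing the Π¹₂ theorems of arithmetic that have a predicativizable proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way of moving a proof from an impredicative proof assistant to a predicative one is to erase its sorts and look for universe levels that make it well typed again. When no such levels exist, one may try another proof of the same theorem. We ask for which theorems this can ever succeed.

We answer this question for $\Pi^1_2$ sentences proved from the classical Peano axioms, when the target is the predicative pure type system and the axioms may be used at all levels. Such a sentence has a predicativizable proof if and only if it is provable in the system $\mathsf{ACA}_0^+$ of reverse mathematics. More precisely, each further universe over which the axioms and the statement may quantify is worth exactly one $\omega$-jump.

The upper bound holds for all terms of the target system, even if induction into the first universe has its computation rules, and it allows additional $\Pi^1_1$ axioms. We show that it fails for $\Sigma^1_2$ statements, for $\Pi^1_2$ axioms, and when induction into the second universe computes.

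## 1 Introduction

Most formal libraries are written in impredicative logics, and any procedure for reusing them in a predicative system such as Agda is partial. A failure can be due to the proof, which the user may then rewrite. It can also be due to the theorem, in which case no rewriting will help. It is therefore useful to know which theorems are within reach.

**Predicativization.** Felicissimo, Blanqui and Barnawal [7] translate proofs from an impredicative type system **I** to a predicative system **P** extended with prenex universe polymorphism (see also [6]). Their algorithm replaces sorts by level variables, solves the typing constraints and generalizes the result. Axioms are generalized too, so the single induction axiom of the source becomes available in every universe. They prove that the output is well typed. As far as we know, it has not been asked what these generalized axioms prove.

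**Predicative arithmetic.** Earlier work suggests two different answers. Martin-Löf type theory with a hierarchy of universes and without W-types has proof-theoretic ordinal $\Gamma_0$ [5, 16]. Ramified analysis with finite levels [17] only reaches $\varphi_2(0)=\sup\{\varepsilon_0,\varepsilon_{\varepsilon_0},\dots\}$. This is also the ordinal of $\mathsf{ACA}_0^+$, the theory asserting that every set has an $\omega$-jump [15, 13].

The closest conservativity results that we know are those of Adams and Luo [1]. They give type theories conservative over $\mathsf{ACA}_0$ and $\mathsf{ACA}$, and discuss the possibility of one for $\mathsf{ACA}_0^+$. Their systems separate propositions from types and have no hierarchy of universes. Otten and van den Berg [14] compare type theories having one level of universes with impredicative higher-order arithmetic. In **P** there are infinitely many universes, propositions are types, and the induction axiom can be used to build types.

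**Our contribution.** We call a proof *predicativizable* if some assignment of levels makes it well typed in **P**, where different uses of an axiom may receive different levels. We show that a $\Pi^1_2$ sentence has a predicativizable proof from the classical Peano axioms exactly when it is a theorem of $\mathsf{ACA}_0^+$ (Theorem 17). If the set quantifiers of the axioms and of the statement are confined to the universes $U_0,\dots,U_k$, one gets exactly $k$ applications of the $\omega$-jump (Theorem 16). Both results allow further $\Pi^1_1$ axioms.

Thus Hindman's theorem has a predicativizable proof from the Peano axioms and Kruskal's theorem does not. There are also arithmetical sentences that are provable both in the source system and in Martin-Löf type theory, but have no predicativizable proof from these axioms.

Our lower bound adapts the classical argument for ramified analysis. The main work is the upper bound, which covers every term of **P**, whether or not it comes from **I**.

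**Outline.** Section 2 fixes the systems, and Section 3 explains the difficulty informally. Section 4 defines predicativizable proofs and constructs them. Section 5 builds the model used for the upper bound. Section 6 proves the characterization and some consequences, Section 7 shows why its hypotheses are needed, and Section 8 concludes.

## 2 Type systems and arithmetic

### 2.1 The systems I and P

We work with the pure type systems themselves rather than with their Dedukti encodings, which are conservative [3]. As in [7], products carry the sorts of their components:

$$A,B,t,u ::= x \mid c \mid s \mid t\,u \mid \lambda x:A.\,t \mid \Pi_{s,s'}\,x:A.\,B$$

The system **I** has the axiom $*:\square$ and the rules $(*,*,*)$, $(\square,*,*)$ and $(\square,\square,\square)$. Constants of type $\square$ may be declared, so **I** is higher-order logic without extensionality or choice.

The system **P** has sorts $U_l$ for $l\in\mathbb N$, axioms $U_l:U_{l+1}$ and rules $(U_i,U_j,U_{\max(i,j)})$. We write its products as $\Pi_{i,j}$, and omit the indices when they can be inferred.

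Typing over a signature $\Delta$, in well-formed contexts, is given by the following rules.

- **Var, Sort.** $\Gamma\vdash x:A$ if $x:A\in\Gamma$, and $\Gamma\vdash s:s'$ if this is an axiom.
- **Cons.** $\Gamma\vdash c:A$ if $c:A\in\Delta$ and $\vdash A:s$ (or $A=\square$).
- **Prod.** If $\Gamma\vdash A:s_1$ and $\Gamma,x:A\vdash B:s_2$, and $(s_1,s_2,s_3)$ is a rule, then $\Gamma\vdash\Pi_{s_1,s_2}x:A.B:s_3$.
- **Abs.** If moreover $\Gamma,x:A\vdash t:B$, then $\Gamma\vdash\lambda x:A.t:\Pi_{s_1,s_2}x:A.B$.
- **App.** If $\Gamma\vdash t:\Pi_{s_1,s_2}x:A.B$ and $\Gamma\vdash u:A$, then $\Gamma\vdash t\,u:B\{u/x\}$.
- **Conv.** If $\Gamma\vdash t:A$ and $\Gamma\vdash B:s$, and $A$ is convertible to $B$, then $\Gamma\vdash t:B$.

Conversion is generated by $\beta$ and by the computation rules of the signature, if it has any.

### 2.2 Second-order arithmetic

Number terms are built from variables and $0,\mathsf s,+,\times$. Formulas are built from $\bot$, $t=u$ and $X\,t$ using $\to$ and universal quantifiers on numbers and on sets. The other connectives and $\exists$ are the usual classical abbreviations.

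A formula is *arithmetical* if it has no set quantifier. For $\theta$ arithmetical, $\forall\vec X\,\theta$ is $\Pi^1_1$, $\forall X\exists Y\theta$ is $\Pi^1_2$ and $\exists X\forall Y\theta$ is $\Sigma^1_2$. Any of these quantifiers may be absent.

The *Peano axioms* are the $\Pi^1_1$ sentences obtained by closing the four recursion equations of $+$ and $\times$ and the following formulas:

$$\mathsf sx=0\to\bot\qquad \mathsf sx=\mathsf sy\to x=y\qquad x=x\qquad x=y\to X\,x\to X\,y$$

$$\neg\neg X\,x\to X\,x\qquad X\,0\to\forall x\,(X\,x\to X(\mathsf sx))\to\forall x\,X\,x$$

Unless stated otherwise, $T$ is a finite set of further $\Pi^1_1$ sentences. The signature $\Delta_T$ of **I** declares $Nat:\square$, the four function symbols, $\bot:*$ and ${=}:Nat\to Nat\to *$. It also declares a constant of type $\alpha$ for each $\alpha$ that is a Peano axiom or belongs to $T$. Set variables have type $Nat\to *$. We call $ind$ the constant for induction.

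The theory $\mathsf{ACA}_0$ consists of the Peano axioms and arithmetical comprehension [19]. The $\omega$-jump $Z^{(\omega)}$ is the set whose column $0$ is $Z$ and whose column $n+1$ is the Turing jump of column $n$. We put $Z^{(\omega\cdot0)}=Z$ and $Z^{(\omega\cdot(k+1))}=(Z^{(\omega\cdot k)})^{(\omega)}$. The theory $\mathsf{ACA}_0^+$ adds to $\mathsf{ACA}_0$ that every set has an $\omega$-jump. Both theories are finitely axiomatizable.

We use two standard facts.

**Fact 1** (in $\mathsf{ACA}_0$). *Suppose that $Z^{(\omega)}$ exists. Let the set $W_0$ and the operator $\Phi$ be defined by arithmetical formulas whose parameters are computable from $Z$. Then the sequence given by $W_{h+1}=\Phi(W_h)$ exists and is computable from $Z^{(\omega)}$.*

Indeed, for some constant $c$, the set $W_h$ is computed from column $c(h+1)$ of $Z^{(\omega)}$ by an index that is primitive recursive in $h$.

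**Fact 2** (reflection, see [11]). *If $E$ is a finite extension of $\mathsf{ACA}_0$, then $E$ together with induction for all second-order formulas proves $\mathrm{Con}(E)$.*

## 3 An informal look at polymorphic induction

Suppose for the moment that $Nat$ is placed in $U_0$. The translation of $ind$ then provides, for each $j$, a constant

$$ind_j:\Pi X:Nat\to U_j.\ X\,0\to(\Pi x:Nat.\,X\,x\to X(\mathsf sx))\to\Pi x:Nat.\,X\,x.$$

Let $Z:Nat\to U_0$. The statement "some $Y:Nat\to U_0$ codes the first $n$ jumps of $Z$" is a type in $U_1$, so we can prove it for all $n$ with $ind_1$. Gluing these sets together gives $Z^{(\omega)}$ as a predicate with values in $U_1$. Hence each universe provides at least one $\omega$-jump.

However, $ind_1$ has other uses. Let $\mathrm{TJ}(Y,x)$ be the arithmetical formula saying that $x$ is in the jump of $Y$. Because $Nat\to U_0$ is itself a type in $U_1$, we can form

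$$H:=ind_1\ (\lambda n.\,Nat\to U_0)\ Z\ (\lambda n\,Y\,x.\,\mathrm{TJ}(Y,x))\ :\ Nat\to Nat\to U_0 .$$

In Martin-Löf type theory this is the $\omega$-jump of $Z$, and its values are in $U_0$. Here $H$ has no computation rule, but it is still a small predicate to which all the axioms apply. We have to show that no term of this kind gives additional strength.

To do so, we build a model in which every type has elements, and truth is recorded separately. The constant $ind_1$ can then be interpreted by a dummy element. A type of level $l$ will have a *height*, which counts its nested products of level $l$. The key point is that a family of such types indexed by a type of level at most $l$ always has bounded height. Each universe therefore closes after $\omega$ stages, and one $\omega$-jump suffices to construct it.

## 4 Predicativizable proofs

**Definition 3.** A term of **P** is an *annotation* of a term of **I** if the two coincide when we forget all sorts and identify each constant with its copies. In an annotation of a formula, each set quantifier has the form $\Pi X:Nat_i\to U_j$, where $Nat_i$ is a copy of $Nat$. We call $j$ the *order* of this quantifier. The annotation has *order at most $k$* if all its set quantifiers do.

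We consider the two extreme ways of translating $\Delta_T$.

**Definition 4.** The signature $\Delta^{\max}_{T,k}$ of **P** contains:

- a copy $Nat_i:U_i$ of $Nat$ for every $i$;
- a copy of each function and relation symbol, including $\bot$, at every well-typed annotation of its type;
- a copy of each axiom at every well-typed annotation of order at most $k$.

The copies of $ind$ of order $0$ moreover have the computation rules

$$ind\ X\ z\ f\ 0\hookrightarrow z\qquad\qquad ind\ X\ z\ f\ (\mathsf s\,n)\hookrightarrow f\ n\ (ind\ X\ z\ f\ n).$$

The signature $\Delta^{\min}_{T,k}$ is the part of $\Delta^{\max}_{T,k}$ in which all numbers have type $Nat_0$, the relation symbols take values in $U_0$, and within each copy of an axiom all set quantifiers have the same order. It has no computation rules.

**Definition 5.** A sentence $\varphi$ is *$k$-predicativizable from $T$* if there are a proof $\vdash t:\varphi$ in **I** over $\Delta_T$ and annotations $t'$ of $t$ and $A$ of $\varphi$ such that $A$ has order at most $k$ and $\vdash t':A$ in **P** over $\Delta^{\min}_{T,k}$. It is *predicativizable from $T$* if this holds for some $k$.

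Note that $k$ does not bound the levels used inside $t'$.

**Remark 6.** Suppose that the algorithm of [7] succeeds on $\Delta_T$ followed by definitions, the last of which proves $\varphi$. Replace the level variables by numerals and unfold the definitions. This gives an inhabitant of an annotation of $\varphi$ over some $\Delta^{\max}_{T,k}$, whatever unification procedure and user constraints were used. Our upper bound therefore applies to all such runs. In the other direction, we only claim that suitable levels exist, and an incomplete unification procedure might miss them.

To construct predicativizable proofs we use ramified arithmetic. The classical many-sorted first-order theory $\mathsf{RA}_k(T)$ has number variables and set variables $X^j$ of each order $j\le k$. The *level* of a formula is the least natural number that is at least $j$ for each of its atoms $X^j\,t$, and at least $j+1$ for each of its quantifiers $\forall X^j$.

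For each $j\le k$, the theory contains the Peano axioms and $T$ with all set variables of order $j$. It also contains comprehension, $\exists X^j\forall x\,(X^j\,x\leftrightarrow\psi)$, for each $\psi$ of level at most $j$ in which $X^j$ is not free.

Giving $X^j$ the type $Nat_0\to U_j$ turns a formula of level $l$ into a type in $U_l$.

**Lemma 7.** *Every sentence provable in $\mathsf{RA}_k(T)$ is inhabited in **P** over $\Delta^{\min}_{T,k}$. The inhabitant can be chosen to be an annotation of a proof in **I** over $\Delta_T$ of the same sentence with its orders erased.*

*Proof.* The natural deduction rules for $\to$ and $\forall$ are instances of Abs and App. Double negation elimination is trivial for $\bot$. For the other atoms it follows from the corresponding axiom, applied to $X^j$ or to $\lambda x.\,t=u$ with $x$ fresh. It extends to all formulas by the usual induction.

For comprehension, put $\top_0:=(0=0)$ and $\top_{j+1}:=\forall Z^j(Z^j\,0\to Z^j\,0)$. Then $\top_j$ is provable and has level exactly $j$. If $\psi$ has level at most $j$, the term $\lambda x.\,\top_j\to\psi$ has type $Nat_0\to U_j$ and is the required witness. Variables left free in a derivation are replaced by $0$ or by $\lambda x.\top_j$.

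All these constructions are also well typed in **I** once orders are erased, which gives the second claim. ∎

In a model of $\mathsf{RA}_k(T)$ equality is a congruence, so we may take it to be the identity. We write $M$ for the numbers of the model and $\mathcal S_j$ for the extensions of its sets of order $j$.

**Lemma 8.** *In a model of $\mathsf{RA}_k(T)$ we have $\mathcal S_0\subseteq\dots\subseteq\mathcal S_k$, and each $(M,\mathcal S_j)$ satisfies $\mathsf{ACA}_0+T$. If $j<k$, every $Z\in\mathcal S_j$ has an $\omega$-jump in $\mathcal S_{j+1}$.*

*Proof.* The first two claims follow directly from the axioms. Let $J(n,Y)$ say that column $0$ of $Y$ is $Z$ and that, for $m<n$, column $m+1$ is the jump of column $m$.

The set $\{n\mid\exists Y^jJ(n,Y^j)\}$ belongs to $\mathcal S_{j+1}$. By arithmetical comprehension in $\mathcal S_j$, it contains $0$ and is closed under successor. Hence it is all of $M$. By arithmetical induction, two sets satisfying $J(n,\cdot)$ agree on their columns up to $n$. Therefore

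$$\{\langle n,x\rangle\mid\exists Y^j\,(J(n,Y^j)\wedge Y^j\langle n,x\rangle)\}$$

is the $\omega$-jump of $Z$, and it belongs to $\mathcal S_{j+1}$. ∎

## 5 The model

Throughout this section we fix $k$, a possibly nonstandard model $(M,\mathcal S)$ of $\mathsf{ACA}_0+T$, and a set $X_0\in\mathcal S$ such that $X_0^{(\omega\cdot k)}$ exists in $\mathcal S$.

We interpret types as partial equivalence relations on untyped terms, following Allen [2]. Putting neutral terms in every type comes from reducibility proofs, and separating truth from inhabitation is familiar from Kreisel's modified realizability. Measuring types one level at a time is in the spirit of Leivant's analysis of stratified polymorphism [12].

### 5.1 An untyped calculus

Let $\Lambda$ be the set of closed untyped $\lambda$-terms, in the sense of $M$, over the constants

$$\Pi_{i,j},\quad U_l,\quad \mathsf N,\quad \mathsf{Bot},\quad \mathsf{Eq},\quad \mathsf O,\quad 0,\quad \mathsf s,\quad \mathsf R$$

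and infinitely many *generic* constants $g$ of each level $l$. A term $g\,t_1\dots t_n$ is called *neutral*, and its level is that of $g$.

We use two conversions. The first is $=_\beta$. The second, written $\equiv$, is generated by $\beta$ and the rules

$$g\hookrightarrow0\qquad 0\,t\hookrightarrow0\qquad \mathsf R\,p\,z\,f\,0\hookrightarrow z\qquad \mathsf R\,p\,z\,f\,(\mathsf s\,n)\hookrightarrow f\,n\,(\mathsf R\,p\,z\,f\,n).$$

Both rewrite systems are orthogonal, hence confluent [10]. The proof is finitary, so this also holds in $M$. Replacing generic constants by closed terms preserves $=_\beta$, although it does not preserve $\equiv$.

A term $t$ has *value* $n\in M$ if $t\equiv\bar n$, where $\bar n=\mathsf s^n0$. Values are unique by confluence, and neutral terms have value $0$. Using $\mathsf R$, we fix terms that compute addition and multiplication on values.

### 5.2 Types

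For each standard $l$ in turn, we define which terms are *$l$-types*. Each type $A$ comes with a binary relation $\sim_A$ on $\Lambda$ and a truth value. We write $a\in A$ for $a\sim_Aa$. We write $A\approx A'$ when $A$ and $A'$ are types with the same relation and the same truth value.

A *$j$-family over* a type $D$ is a term $B$ such that, whenever $d\sim_Dd'$, both $B\,d$ and $B\,d'$ are $j$-types and $B\,d\approx B\,d'$.

The $l$-types are built in cumulative stages $h\in I_l$, where

$$I_l=M\ \text{ if } l<k,\qquad\qquad I_l=\mathbb N\ \text{ if } l\ge k.$$

Stage $0$ consists of the following terms $A$.

- **(U)** $A=_\beta U_{l-1}$, if $l>0$. We put $a\sim_Aa'$ iff $a$ and $a'$ are $(l-1)$-types and $a\approx a'$. The type is true.
- **(N)** $A=_\beta\mathsf N$. We put $a\sim_Aa'$ iff $a$ and $a'$ have a common value. The type is true.
- **(At)** $A=_\beta\mathsf{Bot}$, $A=_\beta\mathsf{Eq}\,t\,u$ or $A=_\beta\mathsf O\,t$, where $t$ and $u$ have values $m$ and $n$. All terms are related. The type is respectively false, true iff $m=n$, and true iff $m\in X_0$.
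- **(G)** $A$ is $\beta$-convertible to a neutral term of level greater than $l$. All terms are related, and the type is true.

Stage $h+1$ adds the following terms. In this clause, the $l$-types are those of stage $h$.

- **(Π)** $A=_\beta\Pi_{i,j}\,D\,B$, where $\max(i,j)=l$, $D$ is an $i$-type and $B$ is a $j$-family over $D$. We put $f\sim_Af'$ iff $f\,d\sim_{B\,d}f'\,d'$ whenever $d\sim_Dd'$. The type is true iff $D$ is false or $B\,d$ is true for every $d\in D$.

By confluence, the clauses are mutually exclusive, and everything they define depends only on the $\beta$-class of $A$. A term can be a type at several levels only through (N), (At) or (G), and it then has the same relation and truth value at all of them. The *height* of a type is the first stage at which it appears.

For $l<k$ the recursion runs through nonstandard numbers, so it has to be justified.

**Lemma 9.** *For $l<k$, the sequence of stages of level $l$ exists in $\mathcal S$ and is computable from $X_0^{(\omega\cdot(l+1))}$. For $l\le k$, each stage of level $l$ with standard index is arithmetical in $X_0^{(\omega\cdot l)}$. In particular, every stage of a level $l\le k$ belongs to $\mathcal S$.*

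*Proof.* Code a stage, with its relations and truth values, as a single set. Stage $0$ is arithmetical in $X_0$ and the lower levels. Stage $h+1$ is arithmetical in these and in stage $h$, by a formula that does not depend on $h$. We conclude by induction on $l$, using Fact 1. ∎

Below, *induction on types* means induction on the level and then on the height. For $l<k$, the properties concerned are arithmetical in the sets of Lemma 9, so induction along $M$ applies. For $l\ge k$ heights are standard, and we use ordinary induction.

**Lemma 10.** *Let $A$ be an $l$-type.*

1. *The relation $\sim_A$ is symmetric, transitive and closed under $=_\beta$. If $l=0$, it is closed under $\equiv$.*
2. *Any two neutral terms of levels at least $l$ are related by $\sim_A$. In particular, $A$ has an element.*
3. *If $A'$ is a type and $A\equiv A'$, then $A\approx A'$.*

*Proof.* Each part is proved by induction on types.

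(1) This is clear at stage $0$, given that (U) does not occur at level $0$. In case (Π), let $f\sim_Af'$ and $d\sim_Dd'$. Then $d'\sim_Dd$, so $f\,d'\sim_{B\,d'}f'\,d$. Symmetry follows because $B\,d\approx B\,d'$. If also $f'\sim_Af''$, then $f\,d\sim_{B\,d}f'\,d\sim_{B\,d}f''\,d'$, which gives transitivity. Closure under conversion is inherited from the types $B\,d$, which are $0$-types when $l=0$.

(2) In case (U), both terms are $(l-1)$-types by (G), and all such types are $\approx$-related. In case (N), both have value $0$. Cases (At) and (G) are trivial. In case (Π), applying a neutral term to an argument gives a neutral term of the same level, and $j\le l$.

(3) Neutral terms are $\equiv$-convertible to $0$, whereas no rule rewrites the head constants of the other clauses. By confluence, $A$ and $A'$ therefore fall under the same clause. Except in case (G), they also have the same head constant and $\equiv$-convertible arguments. This settles stage $0$, whatever the level of $A'$. In case (Π), both types have level $l$ and their components have matching levels. The induction hypothesis gives $D\approx D'$, and then $B\,d\approx B'\,d$ for all $d\in D$. Hence $A\approx A'$. ∎

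It is not yet clear that types are closed under products, because the members of a family could have unbounded heights. The next lemma excludes this.

**Lemma 11 (Key lemma).** *Let $\sigma$ be a finite substitution, in the sense of $M$, of terms of $\Lambda$ for generic constants of levels at most $l$. If $A$ and $A\sigma$ are both $l$-types, then the height of $A\sigma$ is at most that of $A$.*

*Proof.* We use induction on the height $h$ of $A$, for all $\sigma$ at once.

If $h=0$, then $A$ is $\beta$-convertible to a term whose head is a constant other than a $\Pi_{i,j}$. This constant is not replaced by $\sigma$, since in case (G) its level exceeds $l$. So $A\sigma$ is not $\beta$-convertible to a product, and it has height $0$.

Otherwise $A=_\beta\Pi_{i,j}\,D\,B$, and thus $A\sigma=_\beta\Pi_{i,j}\,(D\sigma)\,(B\sigma)$. As $A\sigma$ is a type, $D\sigma$ is an $i$-type and $B\sigma$ is a $j$-family over it. It suffices to show that the components of level $l$ have height below $h$.

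If $i=l$, this holds for $D\sigma$ by the induction hypothesis.

If $j=l$, choose a generic constant $g$ of level $l$ that occurs neither in $B$ nor in the domain of $\sigma$. By Lemma 10(2) we have $g\in D$, so $B\,g$ is an $l$-type of height below $h$. For each $d\in D\sigma$,

$$(B\sigma)\,d=(B\,g)(\sigma,\,g\mapsto d).$$

The left-hand side is an $l$-type, so it has height below $h$ by the induction hypothesis. ∎

A *$j$-predicate* is a $j$-family $F$ over $\mathsf N$. Its *extension* is $\{n\in M\mid F\,\bar n\text{ is true}\}$. We write $\mathcal P_j$ for the set of extensions of $j$-predicates.

**Lemma 12.**

1. *If $B$ is a $j$-family over an $i$-type $D$ and $i\le j$, then all the types $B\,d$ with $d\in D$ belong to one stage.*
2. *If $B$ is a $j$-family over an $i$-type $D$, then $\Pi_{i,j}\,D\,B$ is a $\max(i,j)$-type.*
3. *We have $X_0\in\mathcal P_j$ for all $j$, and $\mathcal P_j\subseteq\mathcal S$ for $j\le k$.*

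*Proof.* (1) Take a generic constant $g$ of level $j$ that does not occur in $B$. Then $g\in D$, so $B\,g$ is a $j$-type. Since $B\,d=(B\,g)(g\mapsto d)$, Lemma 11 bounds the height of $B\,d$ by that of $B\,g$.

(2) If $i>j$, clause (Π) applies at the stage after that of $D$. If $i\le j$, it applies at some stage by (1).

(3) The constant $\mathsf O$ is a $j$-predicate with extension $X_0$. As $\mathsf N$ is a $0$-type, (1) shows that the extension of any $j$-predicate is arithmetical in one stage of level $j$. We conclude by Lemma 9. ∎

### 5.3 Interpreting P

We map each term $t$ of **P** over $\Delta^{\max}_{T,k}$ to an untyped term $[t]$. Variables, sorts and applications are kept, and

$$[\lambda x:A.\,t]=\lambda x.[t]\qquad\qquad[\Pi_{i,j}\,x:A.\,B]=\Pi_{i,j}\,[A]\,(\lambda x.[B]).$$

All copies of $Nat$, $\bot$, $=$, $0$ and $\mathsf s$ go to $\mathsf N$, $\mathsf{Bot}$, $\mathsf{Eq}$, $0$ and $\mathsf s$. The copies of $+$ and $\times$ go to the terms fixed in Section 5.1. The copies of $ind$ of order $0$ go to $\mathsf R$. Any other copy of an axiom, whose type is in $U_l$, goes to a generic constant of level $l$.

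This map commutes with substitution and sends convertible terms to $\equiv$-convertible ones.

**Lemma 13.** *Let $A$ be an annotation of a formula $\psi$. Let $\rho$ send the free number variables of $\psi$ to terms that have values, and its free set variables to predicates. Suppose that $[A]\rho$ is a type. Then $[A]\rho$ is true iff $\psi$ holds in $M$, where the free variables denote these values and extensions, and each set quantifier of order $j$ ranges over $\mathcal P_j$.*

*Proof.* By induction on $\psi$. Number terms have the expected values, so the cases $\bot$ and $t=u$ follow from (At). For $X\,t$, if $[t]\rho$ has value $n$, then $(\rho X)([t]\rho)\approx(\rho X)\,\bar n$.

An implication is interpreted as a product with a constant family. Its domain has an element by Lemma 10(2). So both sides are types, and (Π) gives the truth table of implication.

The domain of a number quantifier is $\mathsf N$. It is true, and its elements are the terms that have a value. The domain of a set quantifier of order $j$ is the product over $\mathsf N$ of the constant family $U_j$. It is true, and its elements are exactly the $j$-predicates. In both cases we conclude by (Π) and the induction hypothesis. ∎

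For substitutions $\rho,\rho'$ with values in $\Lambda$, write $\rho\sim_\Gamma\rho'$ if for each $x:B\in\Gamma$ we have $[B]\rho\approx[B]\rho'$ and $\rho x\sim_{[B]\rho}\rho'x$. By Lemma 10(1), this implies $\rho\sim_\Gamma\rho$ and $\rho'\sim_\Gamma\rho'$. We call $\rho$ *true* if all the types $[B]\rho$ are true.

**Proposition 14 (Soundness).** *Suppose that $\Gamma\vdash t:A$ in **P** over $\Delta^{\max}_{T,k}$ and that $\rho\sim_\Gamma\rho'$. Then $[A]\rho$ is a type and $[t]\rho\sim_{[A]\rho}[t]\rho'$. If $\rho$ is true, then $[A]\rho$ is true.*

*Proof.* By induction on the derivation. The case Var holds by definition, and Sort holds by (U).

**Case Prod.** Consider $\Pi_{i,j}\,x:C.\,B$. Put $D=[C]\rho$ and $F=(\lambda x.[B])\rho$, and define $D'$ and $F'$ likewise from $\rho'$. By the first premise, $D$ and $D'$ are $i$-types and $D\approx D'$.

If $d\sim_Dd'$, any two substitutions extending $\rho$ or $\rho'$ by $x\mapsto d$ or $x\mapsto d'$ are related over $\Gamma,x:C$. By the second premise, $F$ and $F'$ are thus $j$-families over $D$ and $D'$, and $F\,d\approx F'\,d$ for all $d\in D$. Both products are $\max(i,j)$-types by Lemma 12(2), and they are $\approx$-related by (Π). Finally, universes are true.

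**Case Abs.** The product is a type, as in the previous case. Let $u$ be the body of the abstraction. If $d\sim_Dd'$, the third premise gives

$$[u](\rho,x\mapsto d)\sim_{F\,d}[u](\rho',x\mapsto d').$$

Closure under $=_\beta$ then relates the two abstractions. If $\rho$ and $D$ are true and $d\in D$, then $(\rho,x\mapsto d)$ is true, so $F\,d$ is true by the third premise. Hence the product is true whenever $\rho$ is.

**Case App.** The two functions are related in a type $\Pi_{i,j}\,D\,F$, and their arguments satisfy $d\sim_Dd'$. By (Π), the applications are related in the type $F\,d$, which is $\beta$-convertible to the required one. If $\rho$ is true, the premises show that the product and $D$ are both true. So $F\,d$ is true.

**Case Conv.** By the two premises, both interpretations are types. They are $\equiv$-convertible, so Lemma 10(3) applies.

**Case Cons.** By the premise $\vdash A:U_l$, the term $[A]$ is an $l$-type. For the copies of $Nat$ and of the function and relation symbols, membership follows from (N) and (At). Their types are true, because they end in $\mathsf N$ or in a universe.

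Now let $A$ be an annotation of an axiom. This axiom is $\Pi^1_1$ and holds in $(M,\mathcal S)$. Its set quantifiers have orders $j\le k$, for which $\mathcal P_j\subseteq\mathcal S$. Hence $[A]$ is true by Lemma 13. If the constant is interpreted as a generic one, membership follows from Lemma 10(2).

It remains to show that $\mathsf R\in[A]$ when $A$ is an annotation of induction of order $0$. Take related arguments $F,z,f$ and $F',z',f'$, so that $F$ is a $0$-predicate. We claim that for all $n\in M$,

$$\mathsf R\,F\,z\,f\,\bar n\ \sim_{F\,\bar n}\ \mathsf R\,F'\,z'\,f'\,\bar n .$$

By Lemma 12(1), this property of $n$ is arithmetical in one stage of level $0$, which belongs to $\mathcal S$. We may therefore use induction in $M$. The base case follows from $z\sim z'$ and the step from $f\sim f'$, using the rules for $\mathsf R$ and the closure of $0$-types under $\equiv$. The same closure lets us replace $\bar n$ by any terms $a,a'$ of value $n$, and we have $F\,a\approx F\,\bar n$. ∎

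**Example 15.** Let $k\ge1$ and consider the term $H$ of Section 3. The constant $ind_1$ is interpreted by a generic constant of level $2$. Hence $[H]\,\bar n\,\bar m$ is neutral, and it is a true $0$-type of height $0$ for all $n$ and $m$. In the model, $H$ carries no information about the jumps of $Z$.

## 6 The characterization

We can now put the two directions together.

**Theorem 16.** *Let $T$ be a finite set of $\Pi^1_1$ sentences, let $\varphi=\forall X\exists Y\,\theta$ be a $\Pi^1_2$ sentence, and let $k\in\mathbb N$. The following are equivalent.*

1. *The sentence $\varphi$ is $k$-predicativizable from $T$.*
2. *Some annotation of $\varphi$ of order at most $k$ is inhabited in **P** over $\Delta^{\max}_{T,k}$.*
3. *$\mathsf{ACA}_0+T$ proves $\forall X\,(X^{(\omega\cdot k)}\text{ exists}\to\exists Y\,\theta)$.*

*In (3), the quantifier on $X$ is kept even if it is absent from $\varphi$.*

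*Proof.* (1 ⇒ 2) The signature $\Delta^{\min}_{T,k}$ is part of $\Delta^{\max}_{T,k}$.

(2 ⇒ 3) Let $(M,\mathcal S)$ and $X_0$ be as in Section 5. Let $A$ be the inhabited annotation, and let $p$ and $q$ be the orders of $X$ and $Y$ in it. By Proposition 14, $[A]$ is a true type. By Lemma 13, for every $X\in\mathcal P_p$ there is $Y\in\mathcal P_q$ satisfying $\theta$.

By Lemma 12(3), $X_0\in\mathcal P_p$ and $\mathcal P_q\subseteq\mathcal S$. So $\theta(X_0,Y)$ holds for some $Y\in\mathcal S$. Since the model and $X_0$ were arbitrary, the completeness theorem gives (3).

(3 ⇒ 1) Take a model of $\mathsf{RA}_k(T)$ and a set $X\in\mathcal S_0$. By Lemma 8, $(M,\mathcal S_k)$ satisfies $\mathsf{ACA}_0+T$ and contains $X^{(\omega\cdot k)}$. It therefore contains a set $Y$ satisfying $\theta$. By completeness, $\mathsf{RA}_k(T)$ proves $\forall X^0\exists Y^k\theta$, and Lemma 7 applies. ∎

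**Theorem 17.** *Let $T$ be a finite set of $\Pi^1_1$ sentences. A $\Pi^1_2$ sentence is predicativizable from $T$ if and only if it is provable in $\mathsf{ACA}_0^++T$.*

*Proof.* For each $k$, $\mathsf{ACA}_0^+$ proves that $X^{(\omega\cdot k)}$ exists. The direct implication thus follows from Theorem 16.

Conversely, suppose that $\forall X\exists Y\theta$ is not predicativizable from $T$. By Lemma 7, no $\mathsf{RA}_k(T)$ proves $\forall X^0\exists Y^k\theta$. Let $C$ be a new set constant of order $0$, and consider the theory

$$\bigcup_k\mathsf{RA}_k(T)\ \cup\ \{\forall Y^k\,\neg\theta(C,Y^k)\mid k\in\mathbb N\}.$$

Each finite part of it has a model, because the $\mathcal S_j$ increase with $j$. By compactness, the whole theory has a model. By Lemma 8, $(M,\bigcup_k\mathcal S_k)$ satisfies $\mathsf{ACA}_0^++T$, since any finitely many of its sets lie in one $\mathcal S_k$. In this structure, no $Y$ satisfies $\theta(C,Y)$. ∎

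Known results of reverse mathematics now tell us which theorems can be predicativized.

**Example 18.** Take $T=\emptyset$.

- Goodstein's theorem is provable in $\mathsf{ACA}_0$ with full induction, and hence in $\mathsf{RA}_1(\emptyset)$. It is not provable in first-order Peano arithmetic [9], over which $\mathsf{ACA}_0$ is conservative. So it is $1$-predicativizable but not $0$-predicativizable.
- Hindman's theorem is provable in $\mathsf{ACA}_0^+$ [4], so it is predicativizable.
- Kruskal's tree theorem is not provable in $\mathsf{ATR}_0$ [18], which contains $\mathsf{ACA}_0^+$. So none of its proofs over $\Delta_\emptyset$ is predicativizable.
- The sentence $\mathrm{Con}(\mathsf{ACA}_0^+)$ is not predicativizable, by Gödel's second incompleteness theorem. Yet it is provable in $\mathsf{ATR}_0$. It is thus provable both in **I** over $\Delta_\emptyset$ and in Martin-Löf type theory with universes and without W-types [16].

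The last example shows that the failure of predicativization on every proof of a theorem does not make that theorem impredicative.

**Corollary 19.** *For each $k$, some $\Pi^0_1$ sentence is $(k+1)$-predicativizable but not $k$-predicativizable from $\emptyset$.*

*Proof.* Let $E$ be $\mathsf{ACA}_0+\exists X\,(X^{(\omega\cdot k)}\text{ exists})$. By Theorem 16 and Gödel's theorem, $\mathrm{Con}(E)$ is not $k$-predicativizable.

In a model of $\mathsf{RA}_{k+1}(\emptyset)$, the structure $(M,\mathcal S_k)$ satisfies $E$ by Lemma 8. It also satisfies full induction, because its definable sets belong to $\mathcal S_{k+1}$. By Fact 2, $\mathsf{RA}_{k+1}(\emptyset)$ proves $\mathrm{Con}(E)$, and Lemma 7 applies. ∎

The levels in a translated statement also bound the complexity of its solutions, independently of the levels used in its proof.

**Corollary 20.** *Suppose that $T$ is true in the standard model. Suppose that an annotation of the $\Pi^1_2$ sentence $\forall X\exists Y\theta$, in which $Y$ has order $q$, is inhabited over some $\Delta^{\max}_{T,k}$. Then for every $X\subseteq\mathbb N$, some $Y$ arithmetical in $X^{(\omega\cdot q)}$ satisfies $\theta$.*

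*Proof.* We may assume $k\ge q$. Build the model from $\mathbb N$ and all its subsets, with $X_0=X$. As in Theorem 16, there is a solution in $\mathcal P_q$. By Lemma 12(1), it is arithmetical in one stage of level $q$. All stages now have standard index, so Lemma 9 gives the bound. ∎

Since Agda is constructive, it is worth removing the classical axiom. We do so for sentences $\forall x\,\exists\vec y\,(t=u)$. By the MRDP theorem, these cover all $\Pi^0_2$ sentences up to equivalence in Peano arithmetic. Let $\Delta^{\mathrm{int}}$ be $\Delta_\emptyset$ with the axiom $\neg\neg X\,x\to X\,x$ replaced by $\bot\to X\,x$.

**Corollary 21.** *$\mathsf{ACA}_0^+$ proves $\forall x\,\exists\vec y\,(t=u)$ if and only if its impredicative encoding*

$$\forall x\ \Pi C:*.\ (\forall\vec y\,(t=u\to C))\to C$$

*has a proof in **I** over $\Delta^{\mathrm{int}}$ that becomes a proof in **P** under some annotation of the statement, the proof and the constants.*

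*Proof.* Suppose that there is such an annotation. It is well typed over some $\Delta^{\max}_{T,k}$, where $T$ consists of the closure of $\bot\to X\,x$. Interpret it in the model built from any model of $\mathsf{ACA}_0^+$, and instantiate $C$ with $\mathsf{Bot}$. Lemma 13 shows that $\forall x\,\exists\vec y\,(t=u)$ holds there.

Conversely, the proof of Theorem 17 gives a derivation of $\forall x\,\neg\forall\vec y\,\neg(t=u)$ in some $\mathsf{RA}_k(\emptyset)$. We apply Friedman's translation [8]. For a variable $C:U_0$, let $\psi^C$ be obtained from $\psi$ by replacing $\bot$ with $C$ and every other atom $\alpha$ with $(\alpha\to C)\to C$. This preserves levels. Moreover, $((\psi^C\to C)\to C)\to\psi^C$ is provable without axioms, so classical reasoning is preserved.

Translated induction is the instance of induction at $\lambda x.\,(X\,x\to C)\to C$. Translated comprehension is witnessed by $\lambda x.\,\top_j\to\psi^C$. The translations of the other axioms follow directly from $\Delta^{\mathrm{int}}$, using $\bot\to C$.

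As in Lemma 7, we obtain an annotated proof of the translated conclusion. This conclusion implies $\forall x\,((\forall\vec y\,(t=u\to C))\to C)$. It remains to abstract over $C$ and exchange the two quantifiers. ∎

## 7 Why the hypotheses are needed

We first consider the logical form of the statement and of the axioms. Let $\tau$ be the logically valid $\Pi^1_2$ sentence $\forall X\exists Y\forall x\,(X\,x\leftrightarrow Y\,x)$. Typing imposes no relation between the orders of $X$ and $Y$. A most general translation of $\tau$ therefore has Russell's axiom of reducibility among its instances.

**Proposition 22.** *Let $\psi$ be any arithmetical sentence provable in full second-order arithmetic.*

1. *The $\Sigma^1_2$ sentence $\exists X\forall Y\,(\forall x\,(X\,x\leftrightarrow Y\,x)\to\psi)$, which is logically equivalent to $\psi$, is $1$-predicativizable from $\emptyset$.*
2. *If we allow $T=\{\tau\}$ in Definition 4, an annotation of $\psi$ is inhabited over $\Delta^{\max}_{T,1}$.*

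*Proof.* Let $\tau'$ be $\tau$ with $X$ of order $1$ and $Y$ of order $0$. In a model of $\mathsf{RA}_1(\emptyset)$, every set definable in $(M,\mathcal S_0)$ belongs to $\mathcal S_1$. If $\tau'$ holds, then $\mathcal S_1=\mathcal S_0$, so $(M,\mathcal S_0)$ satisfies full comprehension and hence $\psi$.

Thus $\mathsf{RA}_1(\emptyset)$ proves $\tau'\to\psi$. Lemma 7, applied to the prenex form of this sentence, gives (1). Applied to the sentence itself it gives (2), because $\tau'$ is then the type of a constant. ∎

Taking $\psi=\mathrm{Con}(\mathsf{ACA}_0^+)$ shows that the upper bound extends neither to $\Sigma^1_2$ statements nor to $\Pi^1_2$ axioms. In practice, this means that admitting even a trivial lemma as an axiom can make a translated library impredicative, although it still typechecks in **P**.

The restriction on computation cannot be relaxed either.

**Proposition 23.** *If the copy of $ind$ of order $1$ in $\Delta^{\min}_{\emptyset,1}$ is given the computation rules of Definition 4, then an annotation of $\mathrm{Con}(\mathsf{ACA}_0^+)$ becomes inhabited.*

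*Proof.* Consider the term $H$ of Section 3. Now $H\,0$ is convertible to $Z$, and $H\,(\mathsf sn)\,x$ is convertible to $\mathrm{TJ}(H\,n,x)$. By pairing the two arguments of $H$, we prove that every set of order $0$ has an $\omega$-jump of order $0$.

In a model of $\mathsf{RA}_1(\emptyset)$ satisfying this sentence, $(M,\mathcal S_0)$ is a model of $\mathsf{ACA}_0^+$ with full induction. By Fact 2, $\mathsf{RA}_1(\emptyset)$ proves that the sentence implies $\mathrm{Con}(\mathsf{ACA}_0^+)$. We conclude by Lemma 7. ∎

## 8 Conclusion

We have shown that the $\Pi^1_2$ sentences with a predicativizable proof from the Peano axioms are those provable in $\mathsf{ACA}_0^+$. For these sentences, arbitrary terms of **P** prove no more than translated ones. Generalizing the level of $Nat$ and letting small induction compute add nothing either.

Our model does not cover dependent sums, parametrized inductive types or general rewrite rules, so it does not determine the strength of the translated Matita library of [7]. Propositions 22 and 23 show that small changes to a signature can matter a great deal. It would be useful to have a syntactic criterion, beyond the $\Pi^1_1$ case, ensuring that the most general translation of a declaration remains predicative. We also leave open the exact strength of **P** when induction computes in all universes but dependent sums are absent.

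## References

1. R. Adams and Z. Luo. Classical predicative logic-enriched type theories. *Annals of Pure and Applied Logic* 161(11), 2010.
2. S. F. Allen. A non-type-theoretic definition of Martin-Löf's types. *LICS*, 1987.
3. A. Assaf. Conservativity of embeddings in the λΠ calculus modulo rewriting. *TLCA*, 2015.
4. A. Blass, J. Hirst and S. Simpson. Logical analysis of some theorems of combinatorics and topological dynamics. *Logic and Combinatorics*, Contemporary Mathematics 65, 1987.
5. S. Feferman. Iterated inductive fixed-point theories: application to Hancock's conjecture. *Patras Logic Symposion*, 1982.
6. T. Felicissimo and F. Blanqui. Sharing proofs with predicative theories through universe-polymorphic elaboration. *Logical Methods in Computer Science* 20(3), 2024.
7. T. Felicissimo, F. Blanqui and A. K. Barnawal. Translating proofs from an impredicative type system to a predicative one. *CSL*, 2023. arXiv:2211.05700.
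8. H. Friedman. Classically and intuitionistically provably recursive functions. *Higher Set Theory*, Lecture Notes in Mathematics 669, 1978.
9. L. Kirby and J. Paris. Accessible independence results for Peano arithmetic. *Bulletin of the London Mathematical Society* 14, 1982.
10. J. W. Klop, V. van Oostrom and F. van Raamsdonk. Combinatory reduction systems: introduction and survey. *Theoretical Computer Science* 121, 1993.
11. G. Kreisel and A. Lévy. Reflection principles and their use for establishing the complexity of axiomatic systems. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 14, 1968.
12. D. Leivant. Finitely stratified polymorphism. *Information and Computation* 93, 1991.
13. A. Marcone and A. Montalbán. The Veblen functions for computability theorists. *Journal of Symbolic Logic* 76, 2011.
14. D. Otten and B. van den Berg. Conservativity of type theory over higher-order arithmetic. *CSL*, 2024. arXiv:2308.15288.
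15. M. Rathjen. The role of parameters in bar rule and bar induction. *Journal of Symbolic Logic* 56, 1991.
16. M. Rathjen. Proof theory of constructive systems: inductive types and univalence. arXiv:1610.02191, 2016.
17. K. Schütte. *Proof Theory*. Springer, 1977.
18. S. G. Simpson. Nonprovability of certain combinatorial properties of finite trees. *Harvey Friedman's Research on the Foundations of Mathematics*, North-Holland, 1985.
19. S. G. Simpson. *Subsystems of Second Order Arithmetic*. Second edition, Cambridge University Press, 2009.
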